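# Certified Weighted Matroid Intersection with Nearly Linear Independence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study maximum weight matroid intersection in the independence oracle model, for two matroids on $n$ elements whose intersection has rank $k$. Chekuri and Quanrud gave a $(1-\epsilon)$-approximation with $O(nk\log^2(1/\epsilon)/\epsilon^2)$ queries, and Terao recently lowered this to $O(n\log^2 n/\epsilon^2)$. These results bound only the total loss of weight.

We strengthen the guarantee while keeping the number of queries nearly linear. Our randomized algorithm makes $\tilde O(n/\epsilon^5)$ queries in expectation. With probability at least $1-1/n$, it returns a common independent set $I$ such that $w(I\setminus J)\ge(1-\epsilon)\,w(J\setminus I)$ for *every* common independent set $J$. Thus $I$ is an exact optimum once the weights outside $I$ are multiplied by $1-\epsilon$. To our knowledge, no nearly linear bound was known for this guarantee for any fixed $\epsilon<1/2$, even with unit weights. The dependence on $\epsilon$ is worse than Terao's.

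## 1 Introduction

Let $\mathcal M_1=(\mathcal N,\mathcal I_1)$ and $\mathcal M_2=(\mathcal N,\mathcal I_2)$ be matroids on a ground set of $n$ elements. The members of $\mathcal I=\mathcal I_1\cap\mathcal I_2$ are the *common independent sets*, and $k$ denotes the size of a largest one. Given weights $w:\mathcal N\to\mathbb R$, the *weighted matroid intersection problem* asks for a set in $\mathcal I$ of maximum weight. It includes bipartite matching and branchings, and Edmonds [Edm70] solved it in polynomial time; see [Sch03, Chapter 41]. We access each matroid by asking whether a given set is independent, and we count these queries. The notation $\tilde O$ hides factors polynomial in $\log(n/\epsilon)$.

For unit weights, Cunningham [Cun86] found an exact solution with $O(nk^{1.5})$ queries, and Blikstad [Bli21] gave a randomized algorithm with $\tilde O(nk^{3/4})$. For integer weights, the randomized exact algorithm of Ene and Nguyen [EN26] uses $\tilde O(nk\log w_{\max})$ queries.

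Approximation is faster. Chekuri and Quanrud [CQ16] obtained a $(1-\epsilon)$-approximation for arbitrary weights with $O(nk\log^2(1/\epsilon)/\epsilon^2)$ queries. Quanrud [Qua24] reduced this to $\tilde O(n+k^{1.5})$ for fixed $\epsilon$. Nearly linear bounds for unit weights were found by Blikstad and Tu [BT25] and, deterministically, by Huang and Kobayashi [HK26]. Dudeja and Grilnberger [DG26] transferred such bounds to weights at a cost exponential in $1/\epsilon$. Most recently, Terao [Ter26] gave a deterministic weighted algorithm with $O(n\log^2n/\epsilon^2)$ queries.

An approximation ratio says nothing about where the loss occurs. A $(1-\epsilon)$-approximate solution may be arbitrarily poor on a part of the instance that carries an $\epsilon$-fraction of the optimum. We ask for more. Call $I\in\mathcal I$ *$\epsilon$-certified* if

$$w(I\setminus J)\ \ge\ (1-\epsilon)\,w(J\setminus I)\qquad\text{for all }J\in\mathcal I .$$

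Equivalently, $I$ has maximum weight after the weights outside $I$ are multiplied by $1-\epsilon$. This is the notion of a certified solution of Makarychev and Makarychev [MM20], written for our problem. Our main result is the following.

**Theorem 1.1.** *Let $\epsilon\in(0,1)$. There is a randomized algorithm that, given independence oracles for two matroids on $n$ elements and weights $w:\mathcal N\to\mathbb R$, returns a common independent set that is $\epsilon$-certified with probability at least $1-1/n$. It makes $\tilde O(n/\epsilon^5)$ independence queries in expectation, and $\tilde O(n/\epsilon^4)$ if the positive weights are within a constant factor of each other. Its running time is polynomial in $n$ and $1/\epsilon$, with operations on weights at unit cost.*

The guarantee implies that of [CQ16] and [Ter26], and it has consequences that theirs does not.

**Corollary 1.2.** *Suppose the weights are positive, $I$ is $\epsilon$-certified, and $O$ is an optimal solution.*

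*(a) $w(O)-w(I)\le\epsilon\,w(O\setminus I)$. In particular, $I$ is a $(1-\epsilon)$-approximation.*

*(b) $w(\mathcal N\setminus I)\le w(\mathcal N\setminus O)/(1-\epsilon)$. So $I$ also nearly minimizes the weight that must be deleted to leave a common independent set.*

*(c) Suppose the instance is stable in the sense of Bilu and Linial [BL12]: $O$ remains the unique optimum whenever each weight is multiplied by a factor in $[1-\epsilon,1]$. Then $I=O$.*

*(d) For unit weights, every augmenting path for $I$ has at least $1/\epsilon$ elements outside $I$.*

*Proof.* Parts (a) and (b) rearrange the definition with $J=O$, and (c) follows from its equivalent form. An augmenting path that adds $j$ elements removes $j-1$, so $j-1\ge(1-\epsilon)j$, which is (d). ∎

The greedy algorithm is $1/2$-certified [AAB+19]. For smaller $\epsilon$, the best earlier bound we know for general weights is $\tilde O(nk)$, by way of [EN26] (see Remark 4.6). Even for (d) alone, the best earlier bounds we know are the $\tilde O(n\sqrt k/\epsilon)$ and $\tilde O(nk^{3/4})$ of [Bli21]. One cannot obtain (d) by taking a better constant in the approximation ratio, since a single short augmenting path changes the ratio by only $1/k$.

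Theorem 1.1 does not give a faster algorithm for the plain approximation ratio. For that purpose Terao's algorithm has a better dependence on $\epsilon$ and is deterministic.

### 1.1 Main techniques and related work

The nearly linear algorithms of [BT25, HK26, Ter26] are auctions. With an independence oracle, it is cheap to insert a given element and find the element it displaces. It is expensive to find a replacement for an element that has left, since this takes a scan of the ground set. These algorithms share each scan among many pending replacements, and they stop while some are still pending. A certified algorithm has to finish. With a rank oracle, a replacement can be found by binary search, and the auction of [HK26] does run to completion. We have no such oracle.

Our approach is to amplify a small improvement until it becomes a large one. Fix the current set $I$, and suppose that a gain of $U$ is available. We work with $T$ copies of each matroid, where $TU$ exceeds the weight of the whole ground set. An additive error of the order of that weight is then tolerable. The copies are processed in turn, and they are coordinated by one price per element, updated by online gradient descent [Zin03]. We cannot afford a scan for each copy. Instead, each copy starts from $I$ and receives a small random sample of insertions, and an element is sampled more often after it has been used. This resembles the reweighting of Clarkson [Cla95] and the congestion balancing of [BGS20].

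The result is a fractional improvement. We round it by merging the copies in pairs, halving their number at each step. A merging step is itself a matroid intersection problem of nearly linear size, and the auction of [BT25] solves it accurately enough. Merging pairs of sets appears in swap rounding [CVZ10]. Cohen [Coh95] likewise computes a fractional flow and rounds it one bit at a time. The point here is that every error is charged to the elements on which we *deviate from $I$*, and never to the weight of $I$ itself.

These steps need weights of bounded ratio. Overlapping windows of weights have been used for approximate matching [BCD+25]. We prove a version that applies to the gain available over a fixed set, by gluing weight splittings together.

### 1.2 Paper organization

Section 2 collects standard facts and the auction we use. Section 3 proves the window lemma and the merging lemma, both of which concern a fixed common independent set. Section 4 gives the algorithm `settle` for weights of bounded ratio, analyzes it, and then removes the restriction on the weights.

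## 2 Preliminaries

We assume $n\ge2$. We discard elements of nonpositive weight; a set that is certified afterwards is certified in the original instance. We write $u(S)=\sum_{e\in S}u(e)$, and we add and multiply weight vectors pointwise. A query to a minor obtained by contracting a known independent set costs one query to the original matroid.

For a matroid with weights $a$, let $R_a(S)$ be the maximum weight of an independent subset of $S$. The function $R_a$ is monotone and submodular. Suppose $X$ attains $R_a(S)$, and let $e\notin S$ have $a(e)>0$. We obtain a set attaining $R_a(S+e)$ by adding $e$ to $X$ and, if this closes a circuit, deleting a lightest element of the circuit. We call this an *insertion*. It never decreases $|X|$, and binary search performs it with $O(\log n)$ queries [Ngu19, CLS+19].

### 2.1 Margins

A *margin* is a vector $\mu\ge0$ that charges for changing the status of an element. For $I,J\in\mathcal I$, define

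$$\operatorname{gain}_\mu(I,J)=w(J)-w(I)-\mu(I\Delta J),\qquad \operatorname{gap}_\mu(I)=\max_{J\in\mathcal I}\operatorname{gain}_\mu(I,J)\ge0 .$$

Our goal is a set with gap zero for a margin $\mu=O(\epsilon w)$.

**Lemma 2.1.** *For $I,J,K\in\mathcal I$, we have $\operatorname{gain}_\mu(I,J)+\operatorname{gain}_\mu(J,K)\le\operatorname{gain}_\mu(I,K)$. Hence $\operatorname{gap}_\mu(J)\le\operatorname{gap}_\mu(I)-\operatorname{gain}_\mu(I,J)$.*

*Proof.* Use $\mu(I\Delta K)\le\mu(I\Delta J)+\mu(J\Delta K)$, and then maximize over $K$. ∎

### 2.2 Weight splittings

We use two forms of the weighted matroid intersection theorem.

**Lemma 2.2** ([Edm70, Fra81]; see [Sch03, Chapter 41]). *Let $u\ge0$, and let $u^*=\max_{K\in\mathcal I}u(K)$.*

*(a) If $x$ lies in the independent set polytopes of both matroids, then $u^*\ge\sum_eu(e)x(e)$.*

*(b) There are $a,b\ge0$ with $a+b=u$ and $\max_{X\in\mathcal I_1}a(X)+\max_{Y\in\mathcal I_2}b(Y)=u^*$.*

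Part (b) is often stated without the sign condition. Clipping $a(e)$ and $b(e)$ to $[0,u(e)]$ keeps $a+b=u$ and increases neither maximum, so the condition may be imposed.

### 2.3 A batched auction

The next lemma is the auction of Blikstad and Tu [BT25], with steps proportional to the weights (see [DG26] for another weighted version). We include the proof because we need the algorithm to use the matroids only through greedy runs.

**Lemma 2.3.** *Given two matroids on a set $E$, positive weights $u$, and $\gamma>0$ with $1/\gamma$ an integer, $O(1/\gamma^2)$ runs of the greedy algorithm find a common independent set whose weight is within $2\gamma\,u(E)$ of the maximum.*

*Proof.* Start with $a=u$ and $b=0$. Maintain a maximum $a$-weight base $A$ of the first matroid and a maximum $b$-weight base $B$ of the second. Call $e\in A\setminus B$ *active* if $a(e)>0$. If the active elements have total $u$-weight at most $\gamma u(E)$, return $K=A\cap B$.

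Otherwise update every active $e$. If $a(e)+b(e)=u(e)$, *raise* $b(e)$ by $\gamma u(e)$. If not, *lower* $a(e)$ by $\gamma u(e)$. Then recompute both bases greedily, breaking ties in favor of the previous base. Throughout, $u\le a+b\le(1+\gamma)u$. An element is updated at most $2/\gamma$ times, so there are at most $2/\gamma^2$ rounds of updates.

Only lowered elements leave $A$. Indeed, if $f\in A$ is not lowered, then every element preceding $f$ in the new greedy order is spanned by $A-f$. Only raised elements enter $B$, because any other $f\notin B$ is spanned by elements of $B$ that precede it.

We claim that $b=0$ on $B\setminus A$. Consider $e\in B\setminus A$ after a round. It was not raised, since a raised element stays in $A$. So $e$ was already in $B$, and was not updated. It therefore did not leave $A$, and was already in $B\setminus A$. The claim follows by induction.

At the end, every common independent set $O$ satisfies

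$$u(O)\le a(A)+b(B)\le(1+\gamma)u(K)+\gamma u(E)\le u(K)+2\gamma u(E).\qquad∎$$

## 3 Improving a fixed independent set

Throughout this section we fix $I\in\mathcal I$, positive weights $v$, and $\eta\in(0,1/8]$ with $1/\eta$ an integer. Let $\chi(e)=1$ for $e\in I$ and $\chi(e)=-1$ otherwise. For $\lambda\in[0,1)$, let $v^\lambda=(1+\lambda\chi)v$ and

$$g_\lambda=\max_{J\in\mathcal I}\big(v^\lambda(J)-v^\lambda(I)\big)=\max_{J\in\mathcal I}\big(v(J)-v(I)-\lambda\,v(I\Delta J)\big).$$

### 3.1 Weight windows

For $a\ge0$, the *regret* of $I$ in $\mathcal M_i$ is $\rho_i(a)=\max_{X\in\mathcal I_i}a(X)-a(I)$. Forcing one weight vector to stay near another has a bounded effect on regret.

**Lemma 3.1.** *Let $a,a'\ge0$ and $s>0$, and let $a''=\min\{\max\{a',a-s\},\,a+s\}$ pointwise. Then $a''\ge0$ and $\rho_i(a'')\le\rho_i(a')+2\rho_i(a)$.*

*Proof.* Nonnegativity is clear. Let $\varphi(S)=\operatorname{rank}_i(S)-|I\cap S|$. This function is submodular and nonnegative, so both $\varphi(S\cup S')$ and $\varphi(S\cap S')$ are at most $\varphi(S)+\varphi(S')$. By the greedy algorithm, $\rho_i(a)=\int_0^\infty\varphi(\{a>\theta\})\,d\theta$. Now

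$$\{a''>\theta\}=\big(\{a'>\theta\}\cup\{a>\theta+s\}\big)\cap\{a>\theta-s\}.$$

For $\theta<s$ the last set is all of $\mathcal N$ and can be omitted. Apply $\varphi$ and integrate. ∎

Scale $v$ so that its minimum is 1, and suppose all weights are below $2^\ell$. For $j=1,\dots,\ell$, let $s_j=\eta2^{j-2}$. *Window $j$* is the minor obtained by

- contracting the elements of $I$ with $v(e)\ge2^j$, and
- deleting the elements outside $I$ with $v(e)\ge2^j$ or $v(e)<s_j$.

The light elements of $I$ remain in the window. Let $g^{(j)}_\lambda$ denote $g_\lambda$ in window $j$, taken with respect to the part of $I$ that remains. An improvement in a window is an equal improvement in the whole instance, once the contracted elements are restored.

**Lemma 3.2.** *If $\lambda\ge0$ and $\lambda+\eta<1$, then $g_{\lambda+\eta}\le2\sum_{j=1}^\ell g^{(j)}_\lambda$.*

*Proof.* Say that a pair $a,b\ge0$ *covers* $e\notin I$ if $a(e)+b(e)\ge v^{\lambda+\eta}(e)$, and covers $e\in I$ if $a(e)+b(e)\le v^{\lambda+\eta}(e)$. If it covers every element, then each $J\in\mathcal I$ satisfies

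$$v^{\lambda+\eta}(J)-v^{\lambda+\eta}(I)\le(a+b)(J)-(a+b)(I)\le\rho_1(a)+\rho_2(b).$$

So it suffices to construct, for each $j$, a pair that covers all elements of weight below $2^j$ and has total regret at most $2\sum_{i\le j}g^{(i)}_\lambda$. For $j=0$, the zero vectors will do.

Let $(a',b')$ be the pair for $j-1$. Apply Lemma 2.2(b) to $v^\lambda$ in window $j$ to get $(a,b)$. Extend both vectors by $2^{j+1}$ on the contracted elements and by $0$ on the deleted ones. The contracted elements are then the heaviest, so the regrets are the same as in the window. Thus $\rho_1(a)+\rho_2(b)=g^{(j)}_\lambda$.

Obtain $a''$ from $a,a'$, and $b''$ from $b,b'$, by Lemma 3.1 with $s=s_j$. The pair $(a'',b'')$ satisfies the regret bound. We check that it covers each $e$ with $v(e)<2^j$.

(i) Suppose $v(e)\ge2^{j-1}$. Then $e$ is in the window, and $a''(e)+b''(e)$ differs from $a(e)+b(e)=v^\lambda(e)$ by at most $2s_j\le\eta v(e)$.

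(ii) Suppose $v(e)<2^{j-1}$ and $e$ is in the window. Both $(a,b)$ and $(a',b')$ cover $e$. Let $\psi$ clip a number to $[-s_j,s_j]$. Since $\psi$ is odd, nondecreasing and 1-Lipschitz, $\psi(x)+\psi(y)$ lies between $0$ and $x+y$. Take $x=a'(e)-a(e)$ and $y=b'(e)-b(e)$. Then $a''(e)+b''(e)$ lies between $a(e)+b(e)$ and $a'(e)+b'(e)$, so $e$ is covered.

(iii) Otherwise $e\notin I$, $v(e)<s_j$ and $a(e)=b(e)=0$. Then $a''(e)+b''(e)\ge\min\{a'(e)+b'(e),\,s_j\}\ge v^{\lambda+\eta}(e)$. ∎

### 3.2 Merging

A *$T$-fold solution* consists of sets $X_1,\dots,X_T\in\mathcal I_1$ and $Y_1,\dots,Y_T\in\mathcal I_2$ such that each element $e$ lies in the same number $z(e)$ of sets on both sides. Let $h(e)=|z(e)-T\cdot\mathbf 1_I(e)|$. This is the number of sets on either side that disagree with $I$ about $e$. The *size* of the solution is $\sum_eh(e)$, and its *score* is

$$\operatorname{score}_\lambda=\frac1T\sum_ev^\lambda(e)z(e)-v^\lambda(I)=\frac1T\sum_ev(e)z(e)-v(I)-\frac\lambda T\sum_ev(e)h(e).$$

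**Lemma 3.3.** *Let $T$ be even, $1/\gamma$ a positive integer, $\lambda\ge0$ and $\lambda+8\gamma<1$. Given a $T$-fold solution of size $H$, $O(H/\gamma^2)$ queries produce a $T/2$-fold solution of size at most $H$ whose $\operatorname{score}_\lambda$ is at least the $\operatorname{score}_{\lambda+8\gamma}$ of the given one.*

*Proof.* For $i\le T/2$, let $C_i=X_{2i-1}\cap X_{2i}$, and call $(i,e)$ an *$X$-slot* of $e$ if $e\in X_{2i-1}\Delta X_{2i}$. Define $Y$-slots in the same way. Let $e$ have $\alpha(e)$ $X$-slots and $\beta(e)$ $Y$-slots. Both numbers are at most $h(e)$, and both have the parity of $z(e)$.

Create $m(e)=\max\{\alpha(e),\beta(e)\}$ copies of $e$, each of weight $v^\lambda(e)$. Give the $X$-slots of $e$ to distinct copies. The remaining $m(e)-\alpha(e)$ copies are even in number, and we group them into couples. Call a set $K$ of copies independent in $\mathcal M_1'$ if it has at most one copy from each couple and, for every $i$,

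$$X_i'=C_i\cup\{e:\text{the copy holding the $X$-slot }(i,e)\text{ is in }K\}\in\mathcal I_1 .$$

Thus $\mathcal M_1'$ is a direct sum of minors of $\mathcal M_1$ and rank-one matroids. Define $\mathcal M_2'$ and the sets $Y_i'$ on the same copies from the $Y$-slots.

The ground set of each summand is the union of two disjoint independent sets. So the all-$\tfrac12$ vector lies in both polytopes. By Lemmas 2.2(a) and 2.3, we find a common independent set $K$ of weight at least $(\tfrac12-2\gamma)\sum_ev^\lambda(e)m(e)$. There are at most $H$ copies. Each greedy test concerns one summand and costs at most one query, which gives the query bound.

Let $K$ contain $\kappa(e)$ copies of $e$, and put $z'=(z-m)/2+\kappa$. The element $e$ lies in $(z(e)-\alpha(e))/2$ of the sets $C_i$. At most $(m(e)-\alpha(e))/2$ of its copies in $K$ have no $X$-slot. Hence $e$ lies in at least $z'(e)$ of the sets $X_i'$, and likewise of the sets $Y_i'$. Deleting surplus occurrences gives a $T/2$-fold solution with counts $z'$.

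Since $|z'-z/2|\le m/2\le h/2$, the size does not increase. Finally, $v^\lambda\le2v$ and $m\le h$, so

$$\sum_ev^\lambda(e)z'(e)\ge\frac12\sum_ev^\lambda(e)z(e)-4\gamma\sum_ev(e)h(e).$$

Divide by $T/2$ and subtract $v^\lambda(I)$. ∎

**Corollary 3.4.** *Let $T$ be a power of 2. Given a $T$-fold solution of size $H$, $O(H\log^3T/\eta^2)$ queries produce $J\in\mathcal I$ with $v(J)-v(I)\ge\operatorname{score}_{\eta/4}$.*

*Proof.* If $T=1$, take $J=X_1=Y_1$. Otherwise apply Lemma 3.3 a total of $\log_2T$ times with $\gamma=\eta/(32\log_2T)$, so that the subscript of the score falls from $\eta/4$ to $0$. A 1-fold solution is a set $J\in\mathcal I$, and its $\operatorname{score}_0$ is $v(J)-v(I)$. ∎

## 4 A certified algorithm for weighted matroid intersection

We first treat weights in $[1,W]$. The algorithm `settle` (Figure 1) keeps a set $I$, a margin $\mu$, and an upper bound $U$ on $\operatorname{gap}_\mu(I)$. Each iteration searches the windows for an improvement. If it finds a large one, it moves to the better set. If not, it increases the margin slightly. In both cases $U$ shrinks.

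```
settle(w, I₀, μ₀, δ, p)
  I ← I₀,  μ ← μ₀,  U ← w(𝒩)
  ℓ ← ⌊log₂ 3W⌋ + 1,  L ← ⌈log₂(4nW/δ)⌉,  η ← 1/⌈16L/δ⌉
  while U ≥ δ/2
    v ← w + χμ                  // χ refers to the current I
    for each of the ℓ windows of (I, v, η), repeat ⌈log₂(9ℓL/p)⌉ times
      run bid in the window with target U/(4ℓ)
      round the output by Corollary 3.4, and restore the contracted elements
    J ← a set of largest v-weight among those obtained
    if v(J) − v(I) ≥ U/(8ℓ)  then  I ← J,  U ← (1 − 1/(8ℓ))U
                             else  μ ← μ + 8ηw,  U ← U/2
  return I
```
*Figure 1: The algorithm `settle`.*

The search is done by `bid` (Figure 2). A price $y(e)\in[0,1]$ divides the weight of $e$ between the two matroids. In each round, both matroids try to improve on $I$ using a random sample, and the prices move against their disagreements. The counter $c(e)$ controls how often $e$ is sampled.

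```
bid(I, v, η, U)                 // here 𝒩 and I refer to the window
  V ← v(𝒩);  if U > V, return the 1-fold solution X₁ = Y₁ = I
  T ← the power of 2 with V/(ηU) ≤ T < 2V/(ηU)
  τ ← ηT/(2(1 + ln T)),  D ← 0,  and y(e) ← 0, c(e) ← 1 for all e
  for t = 1, ..., T
    if D ≥ 6V/η²  then  X_t ← I,  Y_t ← I
    else                        // a live round
      a ← (y + ηχ)v,  b ← (1 − y + ηχ)v
      put each e ∉ I in S independently with probability min{1, c(e)/τ}
      X_t ← a maximum a-weight subset of I ∪ S independent in ℳ₁
      Y_t ← a maximum b-weight subset of I ∪ S independent in ℳ₂
      y ← y − η(1_{X_t} − 1_{Y_t}), clipped to [0, 1]
      c(e) ← c(e) + 1 for all e ∈ (X_t ∪ Y_t) \ I
      D ← D + v(X_t Δ I) + v(Y_t Δ I)
  delete surplus occurrences of each element from the side that has more
  return X₁, ..., X_T, Y₁, ..., Y_T
```
*Figure 2: The subroutine `bid`. The sets $X_t$ and $Y_t$ are computed from $I$ by inserting the elements of $S$ that have positive weight.*

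**Theorem 4.1.** *Let $w:\mathcal N\to[1,W]$, $I_0\in\mathcal I$, $0\le\mu_0\le w/4$, $\delta\in(0,1/4]$ and $p\in(0,1/2]$. Then `settle` returns $I\in\mathcal I$ with $\operatorname{gain}_{\mu_0}(I_0,I)\ge0$. With probability at least $1-p$, we have $\operatorname{gap}_{\mu_0+\delta w}(I)=0$. The expected number of queries is*

$$O\big(n\,\delta^{-4}\min\{W,1/\delta\}\operatorname{polylog}(nW/(\delta p))\big),$$

*and the running time is polynomial in $n$, $W$, $1/\delta$ and $\log(1/p)$.*

### 4.1 Correctness

We begin with one call to `bid` with $U\le V$. The sets $X_t,Y_t$ are taken before the final deletions, and $D$ denotes its final value. For a live round $t$, let

$$f_t=a(X_t)-a(I)+b(Y_t)-b(I)\ge0,$$

with the vectors $a,b$ of that round. For other rounds let $f_t=0$. The first lemma says that the prices turn these separate gains into a joint one.

**Lemma 4.2.** *The output satisfies $T\cdot\operatorname{score}_{\eta/4}\ge\sum_tf_t+\eta D/4-V/(2\eta)$.*

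*Proof.* Fix $e$. Let $x_t$ and $x_t'$ indicate whether $e\in X_t$ and whether $e\in Y_t$. Let $q_t=x_t-x_t'$, and let $y_t$ be the price of $e$ at the start of round $t$. For $y^*\in\{0,1\}$,

$$(y_{t+1}-y^*)^2\le(y_t-y^*)^2-2\eta q_t(y_t-y^*)+\eta^2q_t^2 .$$

Sum over $t$ and choose the better $y^*$. Since $z(e)=\min\{\sum_tx_t,\sum_tx_t'\}$, we get

$$\sum_t\big(y_tx_t+(1-y_t)x_t'\big)\le z(e)+\frac1{2\eta}+\frac\eta2\sum_tq_t^2 .$$

Multiply by $v(e)$ and sum over $e$. By the definition of $a$ and $b$, the left side becomes $\sum_tf_t+Tv(I)+\eta D$. The last term becomes $\frac\eta2\sum_tv(X_t\Delta Y_t)\le\eta D/2$. Hence

$$\sum_ev(e)z(e)-Tv(I)\ge\sum_tf_t+\eta D/2-V/(2\eta).$$

Finally, $h(e)$ is at most the number of sets $X_t,Y_t$ that disagree with $I$ about $e$. So $\sum_ev(e)h(e)\le D$, and the lemma follows. ∎

Next we bound the effect of sampling. Call $e\notin I$ *useful* in a live round if $R_a(I\cup S+e)>R_a(I\cup S-e)$ in $\mathcal M_1$, or if the same holds for $b$ in $\mathcal M_2$. Call it *missed* if it is useful and $e\notin S$.

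**Lemma 4.3.** *Each element is missed at most $\eta T/2$ times in expectation.*

*Proof.* Whether $e$ is useful in a round does not depend on the coin for $e$ in that round. If $e$ is useful and sampled, it lies in $X_t\cup Y_t$, and $c(e)$ increases. So while $c(e)=j<\tau$, each useful round increases the counter with conditional probability $j/\tau$. The expected number of useful rounds spent at value $j$ is therefore at most $\tau/j$. No miss occurs once $c(e)\ge\tau$. As $\tau\le T$, the expected total is at most $\tau(1+\ln T)=\eta T/2$. ∎

**Lemma 4.4.** *If $g_{3\eta}\ge U>0$, then with probability at least $1/2$ the output of `bid` has $\operatorname{score}_{\eta/4}\ge U/2$.*

*Proof.* We have $U\le g_{3\eta}\le V$, so the main loop runs. Let $O$ attain $g_{3\eta}$, and let $Z_t$ be the set of elements of $O$ missed in round $t$. By Lemma 4.3 and Markov's inequality, with probability at least $1/2$,

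$$\sum_tv(Z_t)\le\eta T\,v(O\setminus I).$$

Assume this holds. If $D\ge6V/\eta^2$, then Lemma 4.2 and $f_t\ge0$ give $T\cdot\operatorname{score}_{\eta/4}\ge V/\eta\ge TU/2$.

Otherwise every round is live. By submodularity,

$$a(O)\le R_a(I\cup S\cup O)\le a(X_t)+\sum_{e\in O\setminus(I\cup S)}\big(R_a(I\cup S+e)-R_a(I\cup S)\big),$$

and similarly for $b$. The term for $e$ is at most $y(e)v(e)$ for $a$ and at most $(1-y(e))v(e)$ for $b$. Both terms vanish unless $e\in Z_t$. Since $a+b=v^{2\eta}$, we obtain

$$f_t\ge v(O)-v(I)-2\eta\,v(O\Delta I)-v(Z_t).$$

Summing gives $\sum_tf_t\ge Tg_{3\eta}\ge TU$. By Lemma 4.2, $T\cdot\operatorname{score}_{\eta/4}\ge TU-V/(2\eta)\ge TU/2$. ∎

*Proof of correctness in Theorem 4.1.* Initially $U\le nW$, and the loop ends once $U<\delta/2$. So `settle` increases the margin at most $L$ times and changes $I$ at most $8\ell L$ times. Throughout,

$$\mu_0\le\mu\le\mu_0+8\eta Lw\le\mu_0+\delta w/2\le w/2 .$$

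Hence $w/2\le v\le3w/2$, and $\ell$ windows suffice. Also $v(J)-v(I)=\operatorname{gain}_\mu(I,J)$ for every $J$. Each change of $I$ has positive gain under $\mu\ge\mu_0$, so Lemma 2.1 gives $\operatorname{gain}_{\mu_0}(I_0,I)\ge0$.

Consider an iteration with $g_{4\eta}\ge U/2$. By Lemma 3.2, some window has $g^{(j)}_{3\eta}\ge U/(4\ell)$. By Lemma 4.4 and Corollary 3.4, each trial in that window finds a gain of at least $U/(8\ell)$ with probability at least $1/2$. All these trials fail with probability at most $p/(9\ell L)$. By a union bound, with probability at least $1-p$ the margin is increased only in iterations with $g_{4\eta}<U/2$. Assume this event.

We claim that $\operatorname{gap}_\mu(I)\le U$ throughout. This holds initially. Lemma 2.1 preserves it when $I$ changes. When the margin increases, $8\eta w\ge4\eta v$ gives

$$\operatorname{gap}_{\mu+8\eta w}(I)\le g_{4\eta}<U/2 .$$

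At termination $U<\delta/2$. Every $J\ne I$ has $w(I\Delta J)\ge1$, and so

$$\operatorname{gain}_{\mu_0+\delta w}(I,J)\le\operatorname{gain}_\mu(I,J)-\delta/2<0 .\qquad∎$$

### 4.2 Efficiency

A window with no element outside $I$ costs no queries. In any other window, let $P$ be the ratio of the largest weight to the smallest weight outside $I$. By construction, $P\le\min\{4/\eta,\,3W\}$.

**Lemma 4.5.** *A call to `bid` makes $O(nP\log T\log n/\eta^3)$ queries in expectation, and its output has size $O(nP/\eta^2)$.*

*Proof.* The algorithm is invariant under scaling $v$ and $U$ together. Scale so that the smallest weight outside $I$ is 1. Then $V\le nP$. A round adds at most $2V$ to $D$, so $D=O(nP/\eta^2)$.

Insertions never shrink a set, so $|X_t\Delta I|\le2|X_t\setminus I|\le2v(X_t\setminus I)$, and likewise for $Y_t$. The size of the output is therefore at most $2D$.

Each increment of a counter adds at least 1 to $D$, so $\sum_ec(e)\le n+D=O(nP/\eta^2)$ at all times. The expected size of each sample is at most this bound divided by $\tau$. There are $T$ rounds, and $T/\tau=O(\log T/\eta)$. Each sampled element costs $O(\log n)$ queries. ∎

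In every call from `settle`, the target is at least $\delta/(8\ell)$ and $V\le3nW/2$. So $T$ is polynomial in $n$, $W$ and $1/\delta$. By Lemma 4.5 and Corollary 3.4, one trial, including the rounding, costs $O(nP\eta^{-4}\operatorname{polylog}(nW/\delta))$ queries in expectation. There are $\operatorname{polylog}(nW/(\delta p))$ trials, and $1/\eta=O(L/\delta)$. All remaining work is polynomial. This completes the proof of Theorem 4.1. ∎

### 4.3 Removing the dependency on $W$

We introduce the elements from heavy to light, and freeze an element once the new weights are negligible beside it.

*Proof of Theorem 1.1.* Let $\delta=\epsilon/6$ and $\Lambda=n/\delta$, and scale the weights so that the largest is 1. For $i\ge1$, let

$$\mathcal N_i=\{e:\Lambda^{-i}<w(e)\le\Lambda^{-(i-1)}\},$$

and let $\mathcal N_0=\emptyset$. Start with $I=\emptyset$ and $\mu=0$. Process the nonempty classes in increasing order of $i$. In stage $i$, let $A=\mathcal N_{i-1}\cup\mathcal N_i$ and $F=\bigcup_{j\le i-2}\mathcal N_j$, and do the following.

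1. Contract $I\cap F$ and restrict to $A$. After rescaling, run `settle` on this minor from $I\cap A$, with margin $\mu$, parameter $\delta$ and $p=1/n^2$. Replace $I\cap A$ by the result.
2. Increase $\mu(e)$ by $\delta w(e)$ for $e\in A$, and by $w(\mathcal N_i)$ for $e\in F$.

At the start of the stage, $\mu\le\delta w$ on $A$, and the weights in $A$ have ratio at most $\Lambda^2$. So Theorem 4.1 applies. There are at most $n$ stages, and all succeed with probability at least $1-1/n$. Assume they do.

We claim that after each stage $\operatorname{gap}_\mu(I)=0$ in the restriction to the classes processed so far. Consider stage $i$. By induction, adding the class $\mathcal N_i$ raises the gap from $0$ to at most $w(\mathcal N_i)$. Step 1 has nonnegative gain, so by Lemma 2.1 it does not increase the gap. After step 2, a competitor that differs from $I$ on $F$ pays an additional margin of at least $w(\mathcal N_i)$, so its gain is at most $0$. A competitor that agrees with $I$ on $F$ has gain at most $0$ by Theorem 4.1. This proves the claim.

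An element $e\in\mathcal N_j$ receives the margin $\delta w(e)$ at most twice. Its other increases total

$$\sum_{i\ge j+2}w(\mathcal N_i)\le n\Lambda^{-(j+1)}=\delta\Lambda^{-j}<\delta w(e).$$

So $\mu\le3\delta w$ at the end, and every $J\in\mathcal I$ satisfies

$$w(J\setminus I)-w(I\setminus J)\le3\delta\big(w(J\setminus I)+w(I\setminus J)\big).$$

Since $(1-3\delta)/(1+3\delta)\ge1-\epsilon$, the set $I$ is $\epsilon$-certified.

Each element lies in $A$ in at most two stages, and each call has $W\le(n/\delta)^2$. Summing the bound of Theorem 4.1 gives $\tilde O(n/\epsilon^5)$ expected queries and polynomial time. If the weights have constant ratio, then $W=O(1)$ in every call, and the bound is $\tilde O(n/\epsilon^4)$. ∎

**Remark 4.6.** For small $k$, an exact algorithm can replace `settle` in step 1. Round $w+\chi\mu$ to a multiple of $\delta\min_{e\in A}w(e)$, upward on $I$ and downward elsewhere, and compute an exact optimum for the rounded weights. The move has nonnegative gain. The rounded weights are within $\mu+\delta w$ of $w$, so the new set has gap zero for that margin.

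The algorithm of [EN26, Theorem 1] takes $O(nr\log n\sqrt{\log r}\log w_{\max})$ expected queries for integer weights, where $r$ is the smaller of the two ranks. Truncating to twice the size of a maximal common independent set makes $r\le2k$, so this route costs $\tilde O(nk)$. Taking the better of the two routes, an $\epsilon$-certified set costs $\tilde O(n\min\{k,\epsilon^{-5}\})$ expected queries. Up to logarithmic factors, this is never more than the query bound of [CQ16].
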